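# When Batching Fails to Average Safety Gradients in Differentiable Navigation: An Exact Limit Law and an Unbiased Correction

Claude

*Autonomous unpublished manuscript*

**Abstract—** Obstacle-avoidance policies can be trained by backpropagating a log-mean-exp (LME) safety constraint, aggregated over time and over a batch of rollouts, through a smooth simulator. We ask whether the error of this gradient averages out as the batch grows. When hyperbolic saddles separate the routes around the obstacles, it does not until the batch is exponentially large in the horizon, apart from explicit degenerate cases. We give two results. First, we determine the threshold batch size and the exact limit law of the error below it. The law is Cauchy in continuous time and 1-semistable for a time-stepping simulator. Second, we construct an unbiased correction that restores the inverse-square-root rate uniformly in the horizon, without injecting noise or locating the saddles. In continuous time, we also show that the Cauchy tail is created by smoothing: the exact maximum does not have it.

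## I. INTRODUCTION

Backpropagation through time (BPTT) is known to be unreliable for stiff or chaotic dynamics [2]–[4]. Flight to a goal past a few cylinders need not be either. Tan et al. [1] train quadrotor policies for this task with a bounded clearance cost, aggregated by LME over time and then across a batch. The gradient of this aggregate drives their primal update. Their convergence proof fixes the start state and appeals to bounded noise for sampled starts.

The size of that noise is left open. A rollout that starts between the left and right routes hesitates in front of the obstacle. Hesitation barely affects the maximum cost, but LME counts every step of it. At distance $h$ from the dividing surface, the delay is of order $\log(1/|h|)$ and its derivative is of order $1/h$. The closest of $B$ samples has $|h|\approx1/B$, so it keeps a fixed influence on the batch average however large $B$ is.

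We turn this observation into an exact law and then remove the effect. The contributions are:

- The limit distribution of the BPTT error for the nested LME constraint, with a sharp batch threshold and explicit dependence on both temperatures (Theorem 1).
- An estimator with the same mean as BPTT and normalized error $O(B^{-1/2})$, uniformly in the horizon (Theorem 2).
- A solved single-cylinder example and a comparison with the exact maximum (Proposition 1).

## II. RELATED WORKS

### A. Gradient Quality in Differentiable Simulation

Parmas et al. [2] and Metz et al. [3] document variance explosion under chaos. Suh et al. [4] identify *empirical bias*, in which a batch misses rare, large gradients, and derive a variance lower bound from it. Zhang and Zou [5] bound the exponential amplification of critic errors along a rollout.

Closest to Theorem 1, Eyink, Haine and Lea [6] observed power-law tails of adjoint gradients in the Lorenz system, where ensemble averages converge slowly. Large variance alone does not determine the error of a typical batch. We prove a limit law for that error, without chaos or stiffness, and its tail is heavy enough to prevent averaging.

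### B. Saddles in Navigation

Koditschek and Rimon [7] showed that obstacles force saddles in smooth navigation fields. Logarithmic passage times and normal forms near saddles are classical [8], and Lemma 1 is an estimate of that type. Limit laws that oscillate with the logarithm of the sample size are familiar from the St. Petersburg game [9]. We connect these facts to the sampling distribution of a policy gradient.

### C. Shadowing and Divergence Corrections

Least-squares shadowing perturbs the initial state to keep a tangent solution small [10]. Stable–unstable splitting and integration by parts give the linear response of uniformly hyperbolic attractors [11]. Divergence corrections also underlie probability-flow estimators [12] and warped-area sampling in rendering [13]. Our estimator combines these ideas. What is new, to our knowledge, is its horizon-uniform error bound for transient dynamics with saddles.

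## III. PROBLEM STATEMENT

### A. Problem Formulation

*a) System and Policy.* Fix the scene and the target. The vehicle state and the policy's recurrent state together obey

$$z_{t+1}=f(z_t,\theta),\qquad z_0=z_0(\xi).$$

The start variable $\xi\in\mathbb R^d$ has a $C^1$ density $\rho$ with compact support $K$. The maps $f,z_0$ and the bounded safety cost $c(z,\theta)$ are smooth, and $f$ need not be invertible. Gradients are evaluated at a fixed policy $\theta_0$.

*b) Constraint.* For independent starts $\xi_1,\dots,\xi_B$, the constraint of [1] is

$$C^i=\frac1{\kappa_T}\log\frac1T\sum_{t<T}e^{\kappa_Tc(z^i_t,\theta)},\qquad \hat C=\frac1{\kappa_E}\log\frac1B\sum_{i\le B}e^{\kappa_EC^i}.$$

Its population value is $C=\kappa_E^{-1}\log\mathbb E e^{\kappa_EC^1}$. Put $m=\kappa_E/\kappa_T$.

By *continuous time* we mean the special case in which $f$ is the time-$\Delta t$ map of a smooth flow and $e^{\kappa_Tc}$ is replaced by its average over one step.

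*c) Closed-Loop Structure.*

**Assumption 1.** At $\theta_0$, every rollout from $K$ converges to a goal equilibrium $z^\circ$ or to one of finitely many other fixed points, called *stall points*. Moreover:

1. All eigenvalues of $\partial_zf$ at $z^\circ$ lie in the open unit disc.
2. Each stall point $z^*$ has one simple eigenvalue $\mu>1$, with all others in the open unit disc. Both branches of its unstable curve converge to $z^\circ$.
3. The *seam* $\Gamma=\{\xi\in K:z_t\to z^*\}$ is transversal, meaning that $\nabla_\xi h\neq0$ on $\Gamma$ for the function $h$ below.

Parametrize the unstable curve by $P:\mathbb R\to\{z\}$, with $P(0)=z^*$ and $f(P(x),\theta_0)=P(\mu x)$. Appendix A constructs a local coordinate $u(z,\theta)$ that vanishes on the stable manifold and satisfies $u(P(x),\theta_0)=x$. For a large fixed $N$, set $h=\mu^{-N}u(z_N,\theta)$ near $\Gamma$.

Some seam must exist if $K$ contains a loop of starts around a cylinder and their interpolated rollouts avoid it. Otherwise the rollouts would converge uniformly to the goal and contract the loop (cf. [7]).

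## IV. CONSTRAINT GRADIENTS WITH A DIFFERENTIABLE SIMULATOR

### A. Quantities Attached to a Seam

Let $c^\circ(\theta)=c(z^\circ(\theta),\theta)$ and $g=e^{\kappa_T(c-c^\circ)}-1$. For each stall point define

$$g_*=g(z^*),\qquad b=\nabla_\theta h,\qquad d\nu=\frac{\rho\,d\mathcal H^{d-1}}{|\nabla_\xi h|}\ \text{ on }\Gamma .$$

For the cost in [1], $g_*>0$ exactly when the stall point has less clearance than the goal. The vector $b$ describes how the policy parameters move the seam. Define also

$$q(x)=\sum_{l\in\mathbb Z}\mu^l(g\circ P)'(\mu^lx)\quad(x\ne0),\qquad J=\sum_{l\in\mathbb Z}\big[g(P(\mu^l))-g(P(-\mu^l))\big].$$

Both series converge geometrically, and $J$ is the cost difference between the two routes. Reindexing and telescoping give

$$q(\mu x)=q(x)/\mu,\qquad \int_x^{\mu x}q=-g_*. \tag{1}$$

For $\varphi\in[1,\mu]$, let $S$ be the infinitely divisible vector with

$$\log\mathbb Ee^{ik\cdot S}=\int_\Gamma\Big[\varphi\int_{\mathbb R}\Big(e^{i(k\cdot b)q(x)/\varphi}-1-\frac{i(k\cdot b)q(x)}{\varphi}\mathbf 1_{|x|>1}\Big)dx-iJ\,k\cdot b\Big]d\nu. \tag{2}$$

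By (1), this exponent $\psi$ satisfies $\mu\psi(k/\mu)=\psi(k)$. Thus $S$ is 1-semistable.

### B. Limit Law for BPTT

As $T,B\to\infty$, call a stall point *resolved* if $B\mu^{-T}\to\infty$ and *unresolved* if $B\mu^{-T}\to0$. For each unresolved point, put $n=\lfloor\log_\mu B\rfloor$. Pass to a subsequence along which $B\mu^{-n}\to\varphi$ and $n/T\to\vartheta\in[0,1]$.

**Theorem 1.** *Under Assumption 1, $T(\nabla C-\nabla c^\circ)$ is bounded in $T$. If every stall point is resolved or unresolved, then*

$$\kappa_TT\,(\nabla\hat C-\nabla C)\ \Longrightarrow\sum_{j\ \mathrm{unresolved}}w_jS_j,\qquad w_j=(1+\vartheta_jg_{*,j})^{m-1}, \tag{3}$$

*where the $S_j$ are independent with laws (2). If $g_*\ne0$ and $\int|k\cdot b|\,d\nu>0$, then $\mathbb E|k\cdot S|=\infty$. In continuous time, $S$ is Cauchy and does not depend on $\varphi$:*

$$\log\mathbb Ee^{ik\cdot S}=-\frac{\pi|g_*|}{\log\mu}\int_\Gamma|k\cdot b|\,d\nu-iJ\int_\Gamma k\cdot b\,d\nu. \tag{4}$$

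The factor $T$ undoes the time normalization in LME. The term $\nabla c^\circ$ concerns only the final hover position, and the remainder of $\nabla C$ is $O(1/T)$. Below the threshold, the sampling error is therefore at least of the order of the entire en-route safety gradient. Equation (4) also gives the empirical bias exactly: the law is centered at $-J\int b\,d\nu$.

*Proof sketch.* Near a seam, the normalized gradient of one rollout is asymptotic to $w\,b\,q(h)$. Starts at distance of order $1/B$ produce the inner integral in (2). Closer starts are rarely sampled, but contribute the jump $J$ to the true gradient. The full proof is in Appendix C.

### C. An Unbiased Correction

The correction moves each start so that its rollout changes as little as possible with the policy. For one component of $\theta$, let $X_t=\partial_\xi z_t$ and $Y_t=\partial_\theta z_t$, and define

$$v=-\Big(I+\sum_{t<T}X_t^\top X_t\Big)^{-1}\sum_{t<T}X_t^\top Y_t,\qquad s=\operatorname{div}_\xi v+v\cdot\nabla\log\rho .$$

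Thus $v$ minimizes $|v|^2+\sum_t|Y_t+X_tv|^2$. Let $\hat C^{-i}$ be the batch LME with rollout $i$ omitted, and set

$$\widetilde G=\partial_\theta\hat C+\sum_{i\le B}\Big[v(\xi_i)\cdot\nabla_{\xi_i}\hat C+s(\xi_i)\big(\hat C-\hat C^{-i}\big)\Big]. \tag{5}$$

**Theorem 2.** *For every smooth closed loop and all $B\ge2$, $T\ge1$, we have $\mathbb E\widetilde G=\mathbb E\nabla\hat C$. If Assumption 1 holds and $\mathbb E|\nabla\log\rho|^4<\infty$, then*

$$T\,\|\widetilde G-\nabla C\|_{L^2}\le A_0B^{-1/2},$$

*with $A_0$ independent of $T$ and $B$.*

*Proof sketch.* The added terms are divergences and have mean zero. Near a seam, the least-squares problem forces $v$ to follow the seam's motion. This replaces the singularity $1/h$ by powers of $\log(1/|h|)$. The full proof is in Appendix D.

The estimator is linear in $Y_t$ and $\partial_\theta X_t$, apart from the explicit dependence of $c$ on $\theta$. Its coefficients require $O(d^2)$ tangent passes per rollout. All components then follow from one reverse pass through the rollout and its tangents.

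## V. CASE STUDIES

We examine three questions analytically.

1. **Does the effect occur for a simple collision-free controller?** (Section V-A)
2. **What is the role of the two temperatures?** (Section V-B)
3. **Does the exact maximum have the same tail?** (Section V-C)

### A. A Single Cylinder

Place a disc of radius $R$ at the origin and the target at $p_\star=(D,0)$, with $D>R$. For starts $\xi=p(0)$ outside the disc, consider

$$\dot p=p_\star+\theta e_2-p+\chi(|p|)\,p/|p|,\qquad\theta_0=0.$$

Here $\chi$ is smooth and nonincreasing, vanishes near and beyond $D$, and satisfies $\chi(R)>R+D$. In polar coordinates,

$$\dot r=D\cos\phi-r+\chi(r),\qquad\dot\phi=-D\sin\phi/r.$$

No rollout collides, and every start off the negative axis reaches the goal. The stall point is $(-r_*,0)$, where $\chi(r_*)=r_*+D$. Its rates are $\chi'(r_*)-1<0$ and $D/r_*>0$, so Assumption 1 holds.

Changing $\theta$ rotates the seam with normal speed $r/D$. For a cost depending on clearance, symmetry gives $J=0$. The limit in (3) is therefore a centered Cauchy variable with scale

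$$w\,\frac{\pi|g_*|r_*}{D^2\Delta t}\int_R^\infty r\,\rho(-r,0)\,dr.$$

### B. Effect of the Temperatures

For every subexponential batch size, $\vartheta=0$ and $w=1$. For exponential batches below the threshold, with $g_*>0$, the factor $w$ decreases with $B$ if $\kappa_E<\kappa_T$. It is constant if the temperatures agree, and it *increases* with $B$ if $\kappa_E>\kappa_T$.

The temperatures in [1] give $m=1/4$. Squaring the batch size then reduces $w$ by a factor of less than $2^{3/4}<1.7$. With their 9 s horizon and $B=256$, the inequality $B<\mu^T$ holds once $\log\mu/\Delta t$ exceeds $0.62\ \mathrm s^{-1}$. This only indicates the regime, since Theorem 1 is asymptotic.

### C. Effect of Smoothing the Maximum

**Proposition 1.** *In continuous time with $c=c(z)$, let $M(\xi)$ be the supremum of $|\nabla_\theta c(z(t))|$ over the times at which $\frac d{dt}c(z(t))=0$, or zero if there are none. Under Assumption 1, $\mathbb EM^{1+\beta}<\infty$ for some $\beta>0$.*

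The proof is in Appendix E. The variable $M$ dominates the BPTT gradient at any interior maximum, for every horizon. Such gradients are thus uniformly integrable, whereas the normalized LME gradients are not. They can still miss a jump of the maximum across the seam, so using the maximum does not replace (5).

## VI. CONCLUSIONS

A bounded cost and smooth dynamics do not ensure that an LME safety gradient averages over the batch. A nondegenerate stall point contributes a heavy-tailed error until the batch size passes $\mu^T$. A shadowing correction removes this error without changing the expected update.

The results concern a fixed smooth policy and scene, a known start density, and saddles with no connections between them. We ran no experiments and have not checked these hypotheses for the network trained in [1], which contains nonsmooth operations. Saddle connections and the effect of this noise over a full training run remain open.

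## APPENDIX

### A. Notation and Local Coordinates

We restrict the policy to a line through $\theta_0$ in an arbitrary direction $k$. Thus $\theta$ is scalar, and $b$ stands for $k\cdot b$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $T$, $B$ or $\xi$. We may assume that $T$ is large, since smoothness gives the required pointwise bounds for finitely many horizons. Fix $\sigma<1$ exceeding every $1/\mu$ and the moduli of all stable eigenvalues.

*Normal form.* We use two standard facts, valid for any finite order of smoothness:

- The local stable and unstable manifolds of a hyperbolic fixed point of a smooth map are smooth graphs, depending smoothly on parameters [14].
- A smooth map of the line is smoothly linearizable at a fixed point with multiplier $\mu>1$ [15].

Straightening the two manifolds gives

$$f(u,y,\theta)=\big(u\,a(u,y,\theta),\ A(u,y,\theta)y\big),\qquad a(u,0,\theta_0)=\mu.$$

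Multiply $u$ by $\prod_{t\ge0}\big(a(0,y_t,\theta_0)/\mu\big)$, where $(0,y_t)$ is the orbit of $(0,y)$. The product converges geometrically with its derivatives. Afterwards $a(0,y,\theta_0)=\mu$ as well. Hence, at $\theta_0$,

$$|a-\mu|\lesssim|u||y|,\qquad|\partial_ua|\lesssim|y|,\qquad|\partial_ya|\lesssim|u|. \tag{6}$$

Choose an adapted norm and a small box $|u|,|y|\le r$ on which $1/\sigma\le a\le2\mu$ and $\|A\|,\|\partial_y(Ay)\|\le\sigma$.

*Charts.* An orbit in the box with $u=0$ converges to $z^*$. An orbit with small $u\neq0$ exits close to a compact piece of the unstable branches, and so converges to the goal. Each seam is therefore relatively open in the union of the seams. That union is compact because the goal's basin is open. Consequently each $\Gamma$ is compact, and a single $N$ places $z_N(\Gamma)$ in the open box with $u=0$.

Cover $\Gamma$ by finitely many thin, $\theta$-dependent charts $(h,\eta)$, where $\eta$ consists of $d-1$ coordinates of $\xi$. A partition of unity splits $\rho\,d\xi$ into chart pieces $\omega\,dh\,d\eta$, with $\omega\in C_c^1$, and a *regular piece* compactly supported in the goal's basin.

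In a chart, let $\tau$ be the first $t\ge N$ with $|u_t|>r$, capped at $T-1$. Thinning the charts makes $\tau$ exceed any prescribed constant. On the regular piece, set $\tau=1$.

*Reduction of the constraint.* Put

$$V=\sum_{t<T}g(z_t,\theta),\qquad\Phi=\frac Tm\big[(1+V/T)^m-1\big],\qquad\Lambda(x)=\frac Tm\log(1+mx/T),$$

and $G=\partial_\theta\Phi$ at fixed $\xi$. With bars denoting batch means,

$$\kappa_TT(\hat C-c^\circ)=\Lambda(\bar\Phi),\qquad\kappa_TT(C-c^\circ)=\Lambda(\mathbb E\Phi). \tag{7}$$

Since $c$ is bounded, $1+V/T$ stays in a fixed compact subset of $(0,\infty)$. Thus $d\Phi/dV$, $\Lambda'$ and $\Lambda''$ are uniformly bounded on the relevant ranges.

### B. Passage Near a Stall Point

Fix a start in a chart. Freeze its value of $\tau$, and use the coordinates $\zeta=(H,\eta)$ with $H=\mu^\tau h$. Derivatives below are evaluated at that start.

**Lemma 1.** *We have $\mu^\tau\asymp\min(|h|^{-1},\mu^T)$. For $N\le t\le\tau$,*

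$$\begin{gathered}u_t=\mu^th\,(1+O(\tau\sigma^\tau)),\qquad|y_t|\lesssim\sigma^t,\\ \partial_H(u_t,y_t)=\big(\mu^{t-\tau}(1+O(\tau\sigma^\tau)),\ O(\sigma^\tau)\big).\end{gathered} \tag{8}$$

*For $t<T$, we have $|z_t-z^\circ|\lesssim\sigma^{(t-\tau)_+}$. For derivatives $\partial^\alpha$ of order one or two in $(\zeta,\theta)$,*

$$|\partial^\alpha(z_t-z^\circ)|\lesssim\tau^3\sigma^{(t-\tau)_+},\qquad|\partial_Hz_t|\lesssim\sigma^{|t-\tau|},\qquad|\partial_Hz_\tau|\gtrsim1. \tag{9}$$

*Proof.* Let $a_t$ be the value of $a$ along the reference orbit, and set $\varepsilon_t=\prod_{l=t}^{\tau-1}a_l^{-1}\le\sigma^{\tau-t}$. Then $u_t=\varepsilon_tu_\tau$ and $|y_t|\lesssim\sigma^t$, so $|u_t||y_t|\lesssim\sigma^\tau$. By (6),

$$\varepsilon_t=\mu^{t-\tau}(1+O(\tau\sigma^\tau)).$$

This gives the first line of (8). It also gives the estimate of $\mu^\tau$, because $|u_\tau|\le2\mu r$, and $|u_\tau|>r$ unless $\tau=T-1$.

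Freeze the numbers $a_t,\varepsilon_t$ and put $U_t=u_t/\varepsilon_t$. The dynamics become

$$(U,y)\mapsto\big(U\,a(\varepsilon_tU,y,\theta)/a_t,\ A(\varepsilon_tU,y,\theta)y\big).$$

Along the reference orbit, these maps have bounded first and second derivatives. By (6), their Jacobians in $(U,y)$ are

$$\begin{pmatrix}1+O(\sigma^\tau)&O(\sigma^{\tau-t})\\O(\sigma^\tau)&D_t\end{pmatrix},\qquad\|D_t\|\le\sigma .$$

The deviations from $\operatorname{diag}(1,D_t)$ have bounded total norm, so all products of consecutive Jacobians are bounded. The initial point $(U_N,y_N)$ has bounded derivatives in $(\zeta,\theta)$. Variation of constants therefore bounds first derivatives by $O(\tau)$. Second derivatives have forcing $O(\tau^2)$, and so are $O(\tau^3)$.

The $H$-derivative has no forcing and starts at $(1+O(\tau\sigma^\tau),O(\sigma^\tau))$, so it is bounded. The second row of the Jacobian now gives $\partial_Hy_t=O(\sigma^\tau)$. The first row then gives $\partial_HU_t=1+O(\tau\sigma^\tau)$. This proves (8), and (9) for $N\le t\le\tau$. For $t<N$, use smoothness and $\partial_H=\mu^{-\tau}\partial_h$.

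Exit points lie in a fixed compact subset of the goal's basin. On that set, $f^l-z^\circ$ and its first two derivatives in $(z,\theta)$ are $O(\sigma^l)$. The chain rule gives the claims for $t>\tau$. ∎

The same decay gives the first bound of (9) on the regular piece, with $\zeta=\xi$. Lemma 1 implies

$$\operatorname{Leb}\{\xi\in K:\tau\ge l\}\lesssim\mu^{-l} \tag{10}$$

in each chart. Hence every power of $\tau$ has a uniformly bounded integral. Since $g(z^\circ(\theta),\theta)=0$, summing over $t$ gives, in a chart,

$$|\Phi|\lesssim\tau,\qquad|\partial_{(\zeta,\theta)}\Phi|\lesssim\tau^4,\qquad G=b\,\partial_h\Phi+O(\tau^4),\qquad|G|\lesssim\mu^\tau. \tag{11}$$

On the regular piece, $\Phi$ and its first derivatives are bounded.

**Lemma 2.** *Fix $x\neq0$ and let $h=\mu^{-n}x$, where $n\to\infty$ and $T-n\to\infty$. Then, uniformly in $\eta$,*

$$\mu^{-n}\partial_hV\to q(x),\qquad V-ng_*\to W(\eta)+Q(x),$$

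*where $W$ is bounded and $Q(1)-Q(-1)=J$.*

*Proof.* Here constants may depend on $x$, and $\tau=n+O(1)$. By (8), for each sufficiently negative fixed $l$,

$$z_{n+l}\to P(\mu^lx),\qquad\mu^{-n}\partial_hz_{n+l}\to\mu^lP'(\mu^lx).$$

Applying $f$ extends both limits to every fixed $l$. By (9), the second sequence is $O(\sigma^{|l|})$, so dominated convergence gives the first claim.

Next write $V-ng_*=\sum_{t<T}(g(z_t)-g_*\mathbf 1_{t<n})$. The terms are $O(\sigma^t)$ for $t\le n/2$ and $O(\sigma^{|t-n|})$ for $t>n/2$. The two parts converge respectively to

$$W(\eta)=\sum_{t\ge0}\big(g(z_t|_{h=0})-g_*\big),\qquad Q(x)=\sum_{l\in\mathbb Z}\big(g(P(\mu^lx))-g_*\mathbf 1_{l<0}\big).\qquad∎$$

**Lemma 3.** *Let $\mathcal D\Phi=G+v\cdot\nabla_\xi\Phi$. Then $v$, $\operatorname{div}v$ and $\mathcal D\Phi$ are bounded by a fixed polynomial in $\tau$.*

*Proof.* On the regular piece, $X_t$, $\partial_\xi X_t$ and $\partial_\xi Y_t$ decay geometrically, $Y_t$ is bounded, and the inverted matrix is at least $I$. The claim follows there.

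In a chart, regard $\xi$ as a function of $(\zeta,\theta)$. Put

$$L=\partial_\zeta\xi,\qquad\ell=\partial_\theta\xi,\qquad\tilde X_t=\partial_\zeta z_t,\qquad\tilde Y_t=\partial_\theta z_t|_\zeta .$$

Writing $v=\ell+L\tilde v$ gives $Y_t+X_tv=\tilde Y_t+\tilde X_t\tilde v$. The least-squares property therefore yields, throughout a neighborhood,

$$\tilde v=-\mathsf M^{-1}\Big(L^\top\ell+\sum_t\tilde X_t^\top\tilde Y_t\Big),\qquad\mathsf M=L^\top L+\sum_t\tilde X_t^\top\tilde X_t .$$

By (9), the bracket, $\mathsf M$ and their $\zeta$-derivatives are polynomially bounded in $\tau$. Indeed, each summand contains a factor that decays after time $\tau$.

For a vector $e=(e_H,e_\eta)$, the choice of $\eta$ and (9) give

$$|e_\eta|\le|Le|,\qquad|e_H|\lesssim|\tilde X_\tau e|+\tau^3|e_\eta|.$$

Hence $\|\mathsf M^{-1}\|\lesssim\tau^6$, so $\tilde v$ and $\partial_\zeta\tilde v$ are polynomially bounded. Finally,

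$$\operatorname{div}_\xi v=\operatorname{div}_\xi\ell+\operatorname{div}_\zeta\tilde v+\tilde v\cdot\nabla_\zeta\log|\det L|,\qquad\mathcal D\Phi=\partial_\theta\Phi|_\zeta+\tilde v\cdot\nabla_\zeta\Phi .$$

As a function of $\xi$, the field $\ell$ does not depend on the scaling of $h$. That scaling only adds a constant to $\log|\det L|$. Together with (11), this bounds every term. ∎

### C. Proof of Theorem 1

Integration by parts gives

$$\mathbb EG=\int\big[\rho\,\mathcal D\Phi+\Phi\operatorname{div}(\rho v)\big]d\xi. \tag{12}$$

This is bounded by Lemma 3, (10) and (11). Differentiating (7) proves the first assertion.

We next find the limit of

$$\Psi=B\,\mathbb E\big[e^{iG/B}-1-iG/B\big].$$

The regular piece contributes $O(1/B)$. A chart of a resolved stall point contributes at most a constant times

$$B^{-1}\int\min(h^{-2},\mu^{2T})\,dh\lesssim\mu^T/B\to0.$$

For an unresolved stall point, $T-n\to\infty$. With $x=\mu^nh$, a chart contributes

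$$B\mu^{-n}\iint\Big(e^{iG/B}-1-\frac{iG}B\mathbf 1_{|x|>1}\Big)\omega\,dx\,d\eta\ -\ i\iint_{|h|\le\mu^{-n}}G\,\omega\,dh\,d\eta. \tag{13}$$

For fixed $x\ne0$, Lemma 2 gives $d\Phi/dV=(1+V/T)^{m-1}\to w$. Hence $G/B\to w\,b\,q(x)/\varphi$. By (11), $|G|/B\lesssim1/|x|$, so the first integrand is $O(\min(1,x^{-2}))$. Dominated convergence gives the inner integral of (2), with $b$ replaced by $wb$, integrated against $\omega(0,\eta)\,d\eta$.

In the second integral, insert (11) and integrate by parts in $h$. By (10), the result is

$$\int\big[b\,\omega\,\Phi\big]_{h=-\mu^{-n}}^{h=\mu^{-n}}d\eta+O(n^4\mu^{-n}).$$

Replacing $b\omega$ by its value at $h=0$ costs $O(n\mu^{-n})$. By Lemma 2 and the mean value theorem, the difference between the two values of $\Phi$ tends to $wJ$. The integral therefore tends to $wJ\int(b\omega)(0,\eta)\,d\eta$.

By the coarea formula, the measures $\omega(0,\eta)\,d\eta$ sum to $\nu$. Thus $\Psi$ converges to the log-characteristic function of $\sum_jw_jS_j$ at $k$. Since $\mathbb EG$ is bounded,

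$$\mathbb Ee^{i(\bar G-\mathbb EG)}=e^{-i\mathbb EG}\Big(1+\frac{i\mathbb EG+\Psi}B\Big)^B=e^{\Psi}+o(1).$$

As $k$ is arbitrary, $\bar G-\mathbb EG$ has the limit stated in (3). By (7),

$$\kappa_TT(\partial_\theta\hat C-\partial_\theta C)=\Lambda'(\bar\Phi)\bar G-\Lambda'(\mathbb E\Phi)\mathbb EG .$$

Both factors $\Lambda'$ tend to 1 in probability because $\mathbb E|\Phi|$ is bounded. Slutsky's lemma proves (3).

The Lévy measure of $k\cdot S$ is the image of $\varphi\,dx\,d\nu$ under $bq/\varphi$. Its first moment outside $[-1,1]$ is $\iint|bq|\mathbf 1_{|bq|>\varphi}\,dx\,d\nu$. By (1), the contribution of the shell $\mu^{-l}<|x|<\mu^{1-l}$ tends, as $l\to\infty$, to

$$\int|b|\,d\nu\int_{1<|x|<\mu}|q|\,dx\ \ge\ 2|g_*|\int|b|\,d\nu.$$

Under the stated conditions this is positive, so the moment is infinite. An infinitely divisible law has finite absolute mean exactly when this moment is finite [16, Thm. 25.3].

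In continuous time, measure time in steps. On the local unstable curve, the time-$t$ map commutes with $x\mapsto\mu x$ and is differentiable at 0. It is therefore linear, and equals $x\mapsto\mu^tx$. If $g_0$ denotes the weight before averaging over a step, then

$$q(x)=\int_{\mathbb R}\mu^t(g_0\circ P)'(\mu^tx)\,dt=-\frac{g_*}{x\log\mu}.$$

The imaginary part of the inner integrand in (2) is now odd. The identity $\int_{\mathbb R}(1-\cos(a/x))\,dx=\pi|a|$ gives (4). ∎

### D. Proof of Theorem 2

Since $\hat C^{-i}$ does not depend on $\xi_i$, the $i$th added term in (5) equals

$$\rho(\xi_i)^{-1}\operatorname{div}_{\xi_i}\big[\rho\,v\,(\hat C-\hat C^{-i})\big].$$

Its mean is zero, because $\rho\in C_c^1$ and $\nabla\rho=0$ wherever $\rho=0$. This proves unbiasedness. The same argument gives $\mathbb Es=0$.

By (10), (11) and Lemma 3, every moment of $\Phi$, $\mathcal D\Phi$, $v$ and $\operatorname{div}v$ is bounded in $T$. Hölder's inequality then bounds $s$ in $L^3$. Using (7), the identity $\bar\Phi-\bar\Phi^{-i}=(\Phi_i-\bar\Phi)/(B-1)$ and Taylor's theorem,

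$$\kappa_TT(\widetilde G-\partial_\theta c^\circ)=\Lambda'(\bar\Phi)\Big[\overline{\mathcal D\Phi}+\frac B{B-1}\big(\overline{s\Phi}-\bar s\,\bar\Phi\big)\Big]+O\Big(B^{-2}\sum_i|s_i|(\Phi_i-\bar\Phi)^2\Big).$$

The remainder is $O(1/B)$ in $L^2$. The variables $\mathcal D\Phi$ and $s\Phi$ have bounded variance. The Marcinkiewicz–Zygmund inequality gives

$$\|\bar s\,\bar\Phi\|_2\le\|\bar s\|_3\|\bar\Phi\|_6\lesssim B^{-1/2}.$$

The bracket is therefore within $O(B^{-1/2})$ in $L^2$ of $\mathbb E[\mathcal D\Phi+s\Phi]$, which equals $\mathbb EG$ by (12). Likewise, $\Lambda'(\bar\Phi)$ is bounded and within $O(B^{-1/2})$ in $L^2$ of $\Lambda'(\mathbb E\Phi)$. The product of the two targets is $\kappa_TT(\partial_\theta C-\partial_\theta c^\circ)$, which proves the bound. ∎

### E. Proof of Proposition 1

On the regular piece, $M$ is bounded. In a chart with $h\neq0$, apply Lemma 1 with arbitrarily large $T$. Then $\tau$ is the true exit time and $|u_\tau|>r$. The upper bounds in (9) extend to real times by composing with the flow over less than one step. At fixed $\xi$,

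$$\partial_\theta z(t)=b\,\mu^\tau\partial_Hz(t)+O(\tau^3).$$

For $t\le\tau/2+1$, (9) gives $|\partial_Hz(t)|\lesssim\sigma^{\tau/2}$.

For integer $t\in[\tau/2,\tau]$, the velocity in local coordinates is $(u_t\log\mu,0)+O(|y_t|)$. Hence (8) gives

$$\partial_Hz(t)=\frac{\dot z(t)}{u_\tau\log\mu}+O(\sigma^{\tau/2}).$$

Both $\partial_Hz$ and $\dot z$ solve the variational equation, whose propagator is bounded over single steps and after exit. The estimate therefore holds for all real $t\ge\tau/2+1$.

At a stationary time, $\nabla c\cdot\dot z=0$, so the leading term drops out. In both cases,

$$M\lesssim\tau^3+(\mu\sqrt\sigma)^\tau .$$

By (10), $\mathbb EM^{1+\beta}<\infty$ whenever $(\mu\sqrt\sigma)^{1+\beta}<\mu$ at every stall point. This holds for all sufficiently small $\beta>0$. ∎
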